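# On the least dimension of a convex cone with prescribed critical angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem for the critical angles of a closed convex cone in $\mathbb R^d$. Every nonempty compact set $\Theta\subset\,]0,\pi[$ is the set of proper critical angles of some cone, and we determine the least possible dimension within an absolute constant factor. It is governed by the length of $\Theta$ for the measure $d\theta/\sin\theta$, plus an explicit contribution from each gap of $\Theta$. The lower bound comes from an inequality that is sharp in every dimension. When the length is large and dominates the gap term, the least dimension is asymptotic to $\kappa$ times the length, where $\kappa\ge1$ is a universal constant that we characterize but do not evaluate. Intervals of critical angles are possible exactly when $d\ge5$. By way of application, we obtain the corresponding results for the lengths of the double normals of a convex body.

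**Key words.** Convex cone - Critical angle - Angular spectrum - Inverse problem - Double normal - Magnitude.

*Mathematics Subject Classification:* 52A20, 52A40, 90C26.

## 1. Introduction

A classical way of probing the shape of a convex body is to look at its double normals, the chords that are perpendicular to a supporting hyperplane at each end. For a convex cone, the corresponding objects are the stationary pairs of the angle maximization problem. This note asks which sets of angles such pairs can produce, and how many dimensions are needed to produce them.

We write $S_d$ for the unit sphere of $\mathbb R^d$ and $\Xi(\mathbb R^d)$ for the set of nonzero closed convex cones. The dual cone of $K$ is $K^+=\{y:\langle y,x\rangle\ge0\ \ \forall x\in K\}$.

**Definition 1.1.** (Iusem-Seeger [4]) A *critical pair* of $K\in\Xi(\mathbb R^d)$ is a pair $u,v\in K\cap S_d$ such that
$$v-\langle u,v\rangle u\in K^+,\qquad u-\langle u,v\rangle v\in K^+ .$$
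The number $\arccos\langle u,v\rangle$ is then a *critical angle*. The critical angles other than $0$ and $\pi$ are called *proper*, and they form the *proper angular spectrum* $\Sigma^\circ(K)$.

In Section 8 of [4], Iusem and Seeger asked how large an angular spectrum can be, and whether it can contain an interval. They showed that it is finite for a polyhedral cone, and they later built cones with uncountably many critical angles [5]. For convex bodies, Kuiper [8] proved that the lengths of the double normals form a null set in dimension at most three, and can fill an interval in dimension four or more. His result belongs with the study of critical values of functions of limited smoothness; see [2,13,14] and, for recent progress, [15].

Those works concern the fine structure of a set of critical values. The problem treated here is a global one, in which convexity sets a limit on how much can be fitted into a given dimension.

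**Definition 1.2.** For a nonempty compact set $\Theta\subset\,]0,\pi[$, let $D(\Theta)$ be the least $d$ such that $\Sigma^\circ(K)=\Theta$ for some $K\in\Xi(\mathbb R^d)$.

It is convenient to measure angles on the scale
$$\tau(\theta)=\log\tan(\theta/2).$$
The *gaps* of a nonempty compact set $E\subset\mathbb R$ are the bounded components of its complement. With $g_1,g_2,\dots$ denoting their lengths and "meas" the Lebesgue measure, put
$$G(E)=\sum_i\tanh g_i,\qquad s(E)=\operatorname{meas}(E)+G(E).$$
For $E=\tau(\Theta)$ this reads
$$s(E)=\int_\Theta\frac{d\theta}{\sin\theta}\;+\sum_{\text{gaps }]\alpha,\beta[\text{ of }\Theta}\frac{\cos\alpha-\cos\beta}{1-\cos\alpha\cos\beta}.$$

**Theorem 1.3.** *There are absolute constants $C$ and $\kappa\ge1$ with the following properties. Let $\Theta\subset\,]0,\pi[$ be nonempty and compact, and let $E=\tau(\Theta)$.*

(a) *One has*
$$1+s(E)\ \le\ 1+s(E\cup\{0\})\ \le\ D(\Theta)\ \le\ 5+C\,s(E).$$

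(b) *For each $\varepsilon>0$ there is $C_\varepsilon$, independent of $\Theta$, such that*
$$\kappa\operatorname{meas}(E)\ \le\ D(\Theta)\ \le\ (\kappa+\varepsilon)\operatorname{meas}(E)+C_\varepsilon\big(1+G(E)\big).$$

(c) *If $\Theta$ has positive measure, then $D(\Theta)\ge5$.*

The upper bounds are achieved by pointed solid cones, and these have no proper critical angle outside $\Theta$. By (a) and (c), an interval of critical angles is possible in $\mathbb R^d$ if and only if $d\ge5$.

This threshold is the conic counterpart of Kuiper's theorem and rests on the same mechanism. The main contribution is (a) and (b), for which we know of no precedent, even among convex bodies. The constant $\kappa$ is defined in Section 6 through a packing problem for lines, and we do not know its value.

## 2. Geometric principles

In this section we turn the problem into one about symmetric convex bodies. We use the notation $E_K=\tau(\Sigma^\circ(K))$.

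**Lemma 2.1.** *An angle $\theta\in\,]0,\pi[$ is critical for $K$ if and only if there are orthonormal vectors $a,b$ such that, with $T=\tan(\theta/2)$,*
$$a\pm Tb\in K,\qquad a\pm T^{-1}b\in K^+. \tag{1}$$

*Proof.* Two unit vectors at angle $\theta$ can be written as $u,v=\cos(\theta/2)\,a\pm\sin(\theta/2)\,b$ with $a,b$ orthonormal. Then
$$v-\langle u,v\rangle u=\sin\theta\,\sin(\theta/2)\,(a-T^{-1}b),$$
and $u-\langle u,v\rangle v$ is obtained by changing the sign of $b$. □

A triple $(a,b,T)$ as in (1) will be called a *frame* of $K$.

**Lemma 2.2.** *Suppose $\Sigma^\circ(K)\ne\emptyset$, and let $K_0=K\cap(K\cap-K)^\perp$. Regarded as a cone in $\operatorname{span}K_0$, the cone $K_0$ is pointed and solid, and it has the same frames as $K$.*

*Proof.* One has $K=(K\cap-K)+K_0$, and $K^+$ is orthogonal to $K\cap-K$. In a frame of $K$, the vectors $a,b$ lie in $K^+-K^+$. Hence $a\pm Tb\in K_0$ and $a,b\in\operatorname{span}K_0$. Finally, a vector of $\operatorname{span}K_0$ belongs to $K^+$ exactly when it has a nonnegative product with every element of $K_0$. □

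By a *symmetric body* we mean a compact convex set $B=-B$ with nonempty interior.

**Definition 2.3.** A nonzero point $x\in B$ is *normal* if $\langle x,z\rangle\le\|x\|^2$ for all $z\in B$. We put
$$\Lambda(B)=\{\log\|x\|:\ x\text{ is a normal point of }B\}.$$
For a nonempty compact $E\subset\mathbb R$, let $\nu(E)$ be the least $n$ such that $E=\Lambda(B)$ for some symmetric body $B\subset\mathbb R^n$.

The normal points form a nonempty closed subset of the boundary of $B$, so $\Lambda(B)$ is compact. Dilating $B$ translates $\Lambda(B)$, so $\nu$ is translation invariant.

Angles of cones built over a convex body have been studied in [6,11], and we claim no novelty for part (a) of the next theorem. Part (b) applies to cones with no symmetry at all. It uses the unit ball of the norm $\inf\{\|z\|:z\pm w\in K\}$, which is classical in the theory of ordered spaces.

**Theorem 2.4.** (Symmetrization Principle)

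(a) *For a symmetric body $B\subset\mathbb R^n$, the cone $K=\{(x,r):r\ge0,\ x\in rB\}\subset\mathbb R^{n+1}$ is pointed and solid, and $E_K=\Lambda(B)$.*

(b) *For a pointed solid cone $K\in\Xi(\mathbb R^d)$, the set*
$$B_K=\{u-v:\ u,v\in K,\ \|u+v\|\le1\}$$
*is a symmetric body, and $\Lambda(B_K)=E_K\cup\{0\}$.*

*Proof.* (a) Let $o=(0,1)$. Note that $K^+$ is the cone built in the same way over the polar of $B$. Hence $x$ is normal if and only if $\big(o,(x/\|x\|,0),\|x\|\big)$ is a frame. It remains to show that $a=o$ in every frame.

Put $\alpha=\langle a,o\rangle$ and $\beta=\langle b,o\rangle$. Since $o\in K\cap K^+$, the four numbers $\alpha\pm T\beta$ and $\alpha\pm T^{-1}\beta$ are nonnegative. The reflection $J=2oo^t-I$ preserves $K$. So, for $\sigma=\pm1$,
$$0\le\langle J(a+\sigma Tb),\,a+\sigma T^{-1}b\rangle=2(\alpha+\sigma T\beta)(\alpha+\sigma T^{-1}\beta)-2 .$$
Multiplying the two resulting inequalities gives
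$$(\alpha^2-T^2\beta^2)(\alpha^2-T^{-2}\beta^2)\ge1.$$
Both factors lie in $[0,\alpha^2]$. Thus $\alpha=1$, that is, $a=o$.

(b) The set $B_K$ is convex and symmetric. It is compact because $K$ is pointed, and it has interior points because $K$ is solid.

Let $(a,b,T)$ be a frame. The choice $u,v=(a\pm Tb)/2$ shows that $Tb\in B_K$. For arbitrary $u,v\in K$, the second part of (1) gives
$$\langle T^{-1}b,u-v\rangle\le\langle a,u+v\rangle\le\|u+v\|.$$
So $Tb$ is normal, and $E_K\subset\Lambda(B_K)$.

The point of least norm in $\operatorname{co}(K\cap S_d)$ is nonzero and lies in $K\cap K^+$. Normalize it to a unit vector $w$. Then $w\in B_K$ and $\langle w,u-v\rangle\le\langle w,u+v\rangle\le\|u+v\|$ for $u,v\in K$. Hence $0\in\Lambda(B_K)$.

Conversely, let $w=u-v$ be normal, with $u,v\in K$, $z=u+v$ and $\|z\|\le1$. The pair $(u,v)$ maximizes $\langle w,u'-v'\rangle$ over $K\times K$ under the constraint $\|u'+v'\|^2\le1$. Slater's condition holds at the origin. So there is a multiplier $\mu\ge0$, with $\mu(1-\|z\|)=0$, such that
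$$\mu z-w\in K^+,\quad \mu z+w\in K^+,\quad\langle\mu z-w,u\rangle=0,\quad\langle\mu z+w,v\rangle=0.$$
Adding the two equalities gives $\mu\|z\|^2=\|w\|^2$. Hence $\|z\|=1$ and $\mu=\|w\|^2$. Subtracting them gives $(\mu-1)\langle z,w\rangle=0$. So either $\|w\|=1$, or $(z,w/\|w\|,\|w\|)$ is a frame. □

**Corollary 2.5.** *The set $\Sigma^\circ(K)$ is always a compact subset of $]0,\pi[$. For $E=\tau(\Theta)$ one has*
$$\nu(E\cup\{0\})\le D(\Theta)\le\nu(E)+1. \tag{2}$$

*Proof.* By Lemma 2.2 and Theorem 2.4(b), the set $E_K$ is bounded. It is closed because the conditions (1) are closed. The same two results give the left inequality in (2), and Theorem 2.4(a) gives the right one. □

Compactness also follows from the duality theory of [7].

**Lemma 2.6.** (Union Principle) *One has $\nu(E_1\cup E_2)\le\nu(E_1)+\nu(E_2)$.*

*Proof.* Let $\gamma$ be the gauge of a symmetric body $B$, and let $\varphi=\gamma^2/2$. If $\gamma(x)=1$, then the subdifferential $\partial\varphi(x)$ consists of the vectors $p$ in the polar of $B$ with $\langle p,x\rangle=1$. By homogeneity, $t\in\Lambda(B)$ if and only if $e^{-2t}x\in\partial\varphi(x)$ for some $x\ne0$.

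Given $B_1$ and $B_2$, define $B$ by $\varphi(x_1,x_2)=\varphi_1(x_1)+\varphi_2(x_2)$. Then $\partial\varphi=\partial\varphi_1\times\partial\varphi_2$ and $\partial\varphi_i(0)=\{0\}$. It follows that $\Lambda(B)=\Lambda(B_1)\cup\Lambda(B_2)$. □

In particular, $\Lambda$ of an ellipsoid consists of the logarithms of its semi-axes.

## 3. Necessary conditions: the general case

Normal points of different lengths cannot be nearly parallel. The next definition records this fact.

**Definition 3.1.** A *code* for $E\subset\mathbb R$ in $\mathbb R^n$ is a family of unit vectors $\{\xi_t\}_{t\in E}$ such that
$$|\langle\xi_t,\xi_{t'}\rangle|\le e^{-|t-t'|}\qquad\forall\,t,t'\in E .$$

**Lemma 3.2.** (a) *If $B\subset\mathbb R^n$ is a symmetric body, then $\Lambda(B)$ has a code in $\mathbb R^n$.*

(b) *Let $X=-X\subset\mathbb R^n$ be bounded, with $r=\inf_{x\in X}\|x\|>0$ and $\langle x,x'\rangle\le\|x\|^2$ for all $x,x'\in X$. Let $B$ be the closed convex hull of $X$ and the ball of radius $r$ centered at the origin. Then every point of $X$ is normal for $B$.*

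*Proof.* Two normal points satisfy $|\langle x,x'\rangle|\le\min\{\|x\|^2,\|x'\|^2\}$, and normalizing gives (a). In (b), the inequality $\langle x,z\rangle\le\|x\|^2$ holds on $X$ and on the ball, hence on $B$. □

**Lemma 3.3.** *For a nonempty compact $E\subset\mathbb R$,*
$$s(E)=\sup\Big\{\sum_{i=1}^{k-1}\tanh(t_{i+1}-t_i):\ t_1<\dots<t_k\text{ in }E\Big\}.$$
*In particular, $s$ is monotone with respect to inclusion.*

*Proof.* On $\mathbb R_+$, the function $\tanh$ is continuous, subadditive and bounded by the identity. So $\tanh(t_{i+1}-t_i)\le s(E\cap[t_i,t_{i+1}])$, and every sum is at most $s(E)$.

Given $\eta>0$, choose points running from $\min E$ to $\max E$ so that each gap longer than $\eta$ occurs as a step and all other steps have length at most $\eta$. The short steps cover $E$ up to a finite set. The sum is therefore at least
$$\sum_{g_i>\eta}\tanh g_i+\frac{\tanh\eta}{\eta}\operatorname{meas}(E).$$
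Now let $\eta\to0$. □

The number $1+s(E)$ is the *magnitude* of $E$ for the metric $2|t-t'|$, and the weights used below come from that theory [9]. We combine them with the trace argument of Welch [12].

**Theorem 3.4.** *If a nonempty compact set $E$ has a code in $\mathbb R^n$, then $1+s(E)\le n$. Consequently $\nu(E)\ge1+s(E)$, and*
$$s\big(E_K\cup\{0\}\big)\le d-1\qquad\forall K\in\Xi(\mathbb R^d). \tag{3}$$
*For every $d\ge2$, the constant $d-1$ in (3) is best possible.*

*Proof.* Take $t_1<\dots<t_k$ in $E$. Put $h_i=\tanh(t_{i+1}-t_i)$ for $1\le i<k$, put $h_0=h_k=1$, and let $w_i=(h_{i-1}+h_i)/2$. The identity $e^{-2g}(1+\tanh g)=1-\tanh g$ yields, by induction from each end,
$$\sum_{j\ge i}w_je^{-2(t_j-t_i)}=\frac{1+h_{i-1}}2,\qquad\sum_{j\le i}w_je^{-2(t_i-t_j)}=\frac{1+h_i}2 .$$
Hence $\sum_jw_je^{-2|t_i-t_j|}=1$ for every $i$.

Let $W=\sum_iw_i=1+h_1+\dots+h_{k-1}$, and consider the symmetric matrix $A=\sum_iw_i\,\xi_{t_i}\xi_{t_i}^t$. Then $\operatorname{tr}A=W$, while
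$$\operatorname{tr}A^2=\sum_{i,j}w_iw_j\langle\xi_{t_i},\xi_{t_j}\rangle^2\le\sum_{i,j}w_iw_je^{-2|t_i-t_j|}=W .$$
Since $(\operatorname{tr}A)^2\le n\operatorname{tr}A^2$, we get $W\le n$. Lemma 3.3 proves the first assertion. The two consequences follow from Lemma 3.2(a) and (2).

For sharpness, take the cone over an ellipsoid with semi-axes $e^{\lambda},e^{2\lambda},\dots,e^{(d-1)\lambda}$. The left side of (3) equals $(d-1)\tanh\lambda$, and we let $\lambda\to\infty$. □

Codes also give the exact value of $D$ when the angles are well separated.

**Corollary 3.5.** *Let $\Theta$ be finite, with $\pi/2\notin\Theta$. Suppose the points of $\tau(\Theta)\cup\{0\}$ are at mutual distances at least $\log3$. Then $D(\Theta)=\operatorname{card}\Theta+1$.*

*Proof.* Since $2\sum_{j\ge1}3^{-j}=1$, the Gramian matrix of any code for $\tau(\Theta)\cup\{0\}$ is strictly diagonally dominant, hence nonsingular. This gives the lower bound. A cone over an ellipsoid attains it. □

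## 4. Necessary conditions: dimension at most four

Theorem 2.4(b) costs one dimension, so Kuiper's theorem does not cover cones in $\mathbb R^4$. We argue directly. The quadratic estimate below parallels [10, Lemma 7], and the last step is the usual proof of Sard's theorem at the borderline regularity (cf. [1]).

**Theorem 4.1.** *If $K\in\Xi(\mathbb R^d)$ and $d\le4$, then $\Sigma^\circ(K)$ has measure zero.*

*Proof.* To a critical pair $(u,v)$ with proper angle $\theta$, associate
$$y=\frac{v-\cos\theta\,u}{\sin\theta},\qquad p=u-y .$$
Then $u\in K$ and $y\in K^+$ are orthonormal, and
$$v=\cos\theta\,u+\sin\theta\,y\in K,\qquad z=\sin\theta\,u-\cos\theta\,y\in K^+ .$$
Take a second such pair, marked with primes, and put $\epsilon=\|p-p'\|$. One has
$$\epsilon^2=\|u-u'\|^2+\|y-y'\|^2+2\langle u,y'\rangle+2\langle u',y\rangle, \tag{4}$$
and all four terms are nonnegative. Expanding $\langle z,v'\rangle$ and using (4), we see that it differs from $\sin(\theta-\theta')$ by at most $\epsilon^2/2$. But $\langle z,v'\rangle\ge0$, and the two pairs can be exchanged. Hence
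$$|\sin(\theta-\theta')|\le\epsilon^2/2 . \tag{5}$$
Identity (4) also shows that $|\langle p-p',u\rangle|$ and $|\langle p-p',y\rangle|$ are at most $\epsilon^2/2$.

Fix one such pair, with associated vectors $u_0,y_0,p_0$, and let $\Pi$ be the orthogonal projection onto $\{u_0,y_0\}^\perp$. Suppose $p$ and $p'$ lie within $1/10$ of $p_0$. By (4), $\|u-u_0\|\le1/10$ and $\|y-y_0\|\le1/10$. So the components of $p-p'$ along $u_0$ and $y_0$ are at most $\epsilon/5$ in absolute value, and $\|\Pi(p-p')\|^2\ge\epsilon^2/2$.

We now use (5) and the compactness of $\Sigma^\circ(K)$. They show that $\Sigma^\circ(K)$ is a finite union of sets $\theta(X)$, where $X\subset\mathbb R^2$ is compact and $\theta:X\to\mathbb R$ satisfies
$$|\theta(x)-\theta(x')|\le c\,\|x-x'\|^2 .$$
Such a map sends null sets to null sets. It therefore suffices to consider the density points of $X$.

Let $x$ be a density point and $j$ a positive integer. For all small $r$, any $x'\in X$ within distance $r$ of $x$ can be joined to $x$ by $j$ steps in $X$, each of length at most $3r/j$. Hence $|\theta(x')-\theta(x)|\le9cr^2/j$. By Vitali's covering lemma, the image of the set of density points has measure $O(1/j)$. Let $j\to\infty$. □

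## 5. Is every compact set an angular spectrum?

We turn to constructions. The difficulty is to create the prescribed critical values without creating any others. The first lemma uses nested plateaus, in the tradition of [2,13].

**Lemma 5.1.** *Let $k\ge3$, and let $E\subset\mathbb R$ be compact, with $0\in E$ and $\operatorname{diam}E\le\ell$. There is $F\in C^2(\mathbb R^k)$, vanishing outside $[-1,1]^k$, whose set of critical values is exactly $E$. Moreover $\|F\|_{C^2}\le c_k\ell$, where $c_k$ depends only on $k$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[-0.9,0.9]$ and to $0$ outside $]-1,1[$. We require $0<\chi<1$ and $\chi'\ne0$ elsewhere. Put $\psi(y)=\prod_i\chi(y_i)$. Then $\nabla\psi\ne0$ wherever $0<\psi<1$.

Let $\lambda=2/5$, and let $w$ range over the finite words in the alphabet $\{-1,1\}^k$. Write $|w|$ for the length of $w$, and $w^-$ for $w$ with its last letter removed. Define
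$$z_\emptyset=0,\qquad z_{w\sigma}=z_w+0.45\,\lambda^{|w|}\sigma,$$
$$Q_w=z_w+\lambda^{|w|}[-1,1]^k,\qquad\psi_w(y)=\psi\big(\lambda^{-|w|}(y-z_w)\big).$$
The cubes $Q_{w\sigma}$ are pairwise disjoint, and $\psi_w=1$ on a neighborhood of their union.

Let $I_\emptyset\supset E$ be a closed interval of length $\ell$. Split each $I_w$ into $2^k$ equal closed intervals $I_{w\sigma}$. Put $c_\emptyset=0$. For $w\ne\emptyset$, choose $c_w\in E\cap I_w$ if this set is nonempty, and put $c_w=c_{w^-}$ otherwise. Then $c_w\in E$ and $|c_w-c_{w^-}|\le\ell\,2^{-k(|w|-1)}$. Define
$$F=\sum_{w\ne\emptyset}(c_w-c_{w^-})\,\psi_w .$$
The terms with $|w|=j$ have disjoint supports, so their sum has $C^2$-norm $O\big(\ell\,(2^{-k}\lambda^{-2})^j\big)$. Since $2^{-k}\lambda^{-2}\le25/32$, the series converges in $C^2$ with the announced bound.

Suppose $y$ lies in an infinite nested sequence of cubes $Q_w$. Each term of the series is constant near $y$, so $y$ is critical, and $F(y)=\lim c_w\in E$. Every $t\in E$ arises in this way, by following intervals $I_w$ that contain $t$.

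For any other $y$, either $F=0$ near $y$, or there is a longest word $w\neq\emptyset$ with $y\in Q_w$. In the latter case,
$$F=c_{w^-}+(c_w-c_{w^-})\psi_w\quad\text{near }y.$$
If $y$ is critical, then $c_w=c_{w^-}$ or $\psi_w(y)\in\{0,1\}$. Either way, $F(y)\in E$. □

Call an even function $f\in C^2(S_n)$ *admissible* if
$$\varphi_f(x)=\|x\|^2e^{-2f(x/\|x\|)}$$
has a positive definite Hessian on $\mathbb R^n\setminus\{0\}$. In that case $B_f=\{\varphi_f\le1\}$ is a symmetric body. Its normal points are the points $e^{f(\xi)}\xi$ with $\xi$ critical for $f$. Thus
$$\Lambda(B_f)=\{\text{critical values of }f\}. \tag{6}$$
Admissibility is an open condition in $C^2$. At each point it involves only the first and second derivatives of $f$, and it holds there if these are small enough in terms of $n$.

We use the projective distance and the associated double caps,
$$\operatorname{dist}(\xi,\xi')=\min\|\xi\pm\xi'\|=\sqrt{2-2|\langle\xi,\xi'\rangle|},\qquad U(\zeta,\rho)=\{\xi\in S_n:\operatorname{dist}(\xi,\zeta)\le\rho\}.$$

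**Lemma 5.2.** (Grafting Principle) *For each $n\ge4$ there is $\delta_n>0$ with the following property. Let $f$ be admissible and equal to a constant $a$ on $U(\zeta,\rho)$, where $\rho\le1/2$. Let $E$ be compact, with $a\in E$ and $\operatorname{diam}E\le\delta_n\rho^2$. Then $f$ can be modified inside $U(\zeta,\rho)$ so that it remains admissible and its set of critical values becomes the union of the old one with $E$.*

*Proof.* Apply Lemma 5.1 to $E-a$, with $k=n-1$. Use the orthogonal projection $y$ onto $\zeta^\perp$ as a chart around $\zeta$. Add $F(2\sqrt n\,y/\rho)$ to $f$ in this chart, and extend the modification evenly. The added function is supported inside $U(\zeta,\rho)$. Its first and second derivatives are bounded by $\delta_n$ times a constant depending only on $n$. So admissibility persists if $\delta_n$ is small. The claim on critical values follows from Lemma 5.1. □

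**Theorem 5.3.** *There is an absolute constant $C$ such that $\nu(E)\le4+C\,s(E)$ for every nonempty compact $E\subset\mathbb R$.*

*Proof.* Put $\delta=\delta_4/4$. By grafting on a constant function and using (6), we get $\nu(E)\le4$ whenever $\operatorname{diam}E\le\delta$.

In general, put $t_1=\min E$ and $t_{j+1}=\inf\{t\in E:t>t_j+\delta\}$, for as long as this set is nonempty. We obtain $k$ points of $E$, at mutual distances at least $\delta$, such that the intervals $[t_j,t_j+\delta]$ cover $E$. Lemma 3.3 gives $(k-1)\tanh\delta\le s(E)$. Lemma 2.6 gives $\nu(E)\le4k$. So $C=4/\tanh\delta$ works. □

Together with (2) and Theorems 3.4 and 4.1, this proves parts (a) and (c) of Theorem 1.3.

## 6. How many dimensions does a long spectrum need?

Let $N(L)$ be the least $n$ such that $[0,L]$ has a code in $\mathbb R^n$, and define
$$\kappa=\inf_{L>0}\frac{N(L)}L .$$

**Proposition 6.1.** *One has $1\le\kappa<\infty$, and $N(L)/L\to\kappa$ as $L\to\infty$. Furthermore:*

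(a) $\nu(E)\ge\kappa\operatorname{meas}(E)$ *for every nonempty compact $E$;*

(b) *if $\Theta$ is a compact interval and $\tau(\Theta)$ has length $L$, then $N(L)\le D(\Theta)\le N(L)+1$.*

*Proof.* Theorem 5.3 and Lemma 3.2(a) show that $N(L)$ is finite, and Theorem 3.4 gives $N(L)\ge1+L$. The function $N$ is nondecreasing. It is subadditive, since codes for adjacent intervals can be placed in orthogonal subspaces. Fekete's lemma gives the limit.

The map $t\mapsto\operatorname{meas}(E\cap\,]-\infty,t])$ is $1$-Lipschitz and sends $E$ onto $[0,\operatorname{meas}E]$. By choosing preimages, we turn a code for $E$ into a code for that interval. This proves (a).

If $\{\xi_t\}$ is a code for $[0,L]$, apply Lemma 3.2(b) to $X=\{\pm e^t\xi_t\}$. The resulting body lies between the balls of radii $1$ and $e^L$, so $\Lambda(B)=[0,L]$. Now (b) follows from (2) and Lemma 3.2(a). □

For an interval, unwanted critical values are not an issue. For a general set they must be kept out of every gap, at almost no cost in dimension. The next lemma does this.

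**Lemma 6.2.** (Stability Principle) *Let $0<L'<L$ and $n=N(L)+2$. There is $\eta\in\,]0,L'[$ such that $\nu(E)\le n$ for every compact $E\subset[0,L']$ that meets $[t-\eta,t+\eta]$ for all $t\in[0,L']$.*

*Proof.* Note that $n\ge4$. The first three steps do not depend on $E$.

• *Step 1: a finite code with room to spare.* Put $q=L/L'>1$ and $\beta(t)=\sqrt{2-2e^{-t}}$. There are $\mu,c>0$ such that
$$\beta(qt)\ge(1+2\mu)\beta(t),\qquad c\sqrt t\le\beta(t)\le\sqrt{2t}\qquad\forall t\in[0,L'].$$
Choose, in this order:

- the number $A=\sqrt{128/\delta_n}$;
- an integer $M\ge2$ with $\mu c\sqrt M>2A$;
- a number $A'$ with $A'\sqrt{2-2\cos(\pi/M)}>\sqrt{2M}+2A$;
- a step $h=L'/k$, with $k$ an integer so large that $\rho=A\sqrt h\le1/2$, $\ \sigma=A'\sqrt h<1$ and $\sqrt{1-\sigma^2}\,(1+2\mu)\ge1+\mu$.

Let $\{\xi_t\}$ be a code for $[0,L]$ in $\mathbb R^{n-2}$. For $0\le j\le k$, put $t_j=jh$ and
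$$\zeta_j=\Big(\sqrt{1-\sigma^2}\;\xi_{qt_j},\ \sigma\cos\frac{\pi j}M,\ \sigma\sin\frac{\pi j}M\Big)\in S_n .$$
If $l=|i-j|\ge1$ and $t=lh$, then
$$\operatorname{dist}(\zeta_i,\zeta_j)^2\ge(1-\sigma^2)\beta(qt)^2+\sigma^2\big(2-2|\cos(\pi l/M)|\big).$$
For $l\ge M$, the first term gives $\operatorname{dist}(\zeta_i,\zeta_j)\ge(1+\mu)\beta(t)>\beta(t)+2\rho$. For $l<M$, the second term gives $\operatorname{dist}(\zeta_i,\zeta_j)>\sqrt{2Mh}+2\rho\ge\beta(t)+2\rho$. By the triangle inequality, the double caps $U_j=U(\zeta_j,\rho)$ satisfy
$$|\langle\xi,\xi'\rangle|<e^{-|t_i-t_j|}\qquad\forall\,\xi\in U_i,\ \xi'\in U_j,\ i\ne j. \tag{7}$$

• *Step 2: a smooth body with spherical patches.* For small $\epsilon>0$, put $r_j=(e^{-2t_j}-\epsilon)^{-1/2}$. The inequalities (7) are strict on compact sets. So, if $\epsilon$ is small enough, $X=\bigcup_jr_jU_j$ satisfies the hypothesis of Lemma 3.2(b). Let $\gamma$ be the gauge of the resulting body. Then $\gamma^2=r_j^{-2}$ on $U_j$, and $r_k^{-2}\le\gamma^2\le r_0^{-2}$ on $S_n$.

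We smooth $\gamma^2$ by the standard device of averaging over rotations. Take a smooth probability density $\omega$ on $SO(n)$, supported on rotations that move each unit vector by at most $\rho/2$, and put
$$\varphi(x)=\epsilon\|x\|^2+\int_{SO(n)}\gamma(Rx)^2\,\omega(R)\,dR .$$
This function is even and homogeneous of degree two. Away from the origin it is smooth, with a positive definite Hessian. Hence $\varphi=\varphi_{f_0}$ for a smooth admissible $f_0$. Moreover, $0\le f_0\le L'$, and $f_0=t_j$ on $U(\zeta_j,\rho/2)$.

• *Step 3: finitely many critical values.* We regard even functions as functions on projective space. Write $r=\operatorname{dist}(\cdot,\zeta_j)$ in the $j$-th cap. There, add to $f_0$ a small smooth function of $r$ that vanishes for $r\le\rho/8$ and for $r\ge\rho/3$, and has a positive derivative for $\rho/8<r\le\rho/4$. Call the result $f_1$.

Morse functions are dense in $C^2$ [3, Chapter 6]. Take a smooth Morse function $g$ close to $f_1$. Let $\chi$ be a smooth cutoff, equal to $1$ on the caps $r\le\rho/6$ and to $0$ outside the caps $r<\rho/4$, and put
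$$f_2=\chi f_1+(1-\chi)g .$$
The function $f_1$ has no critical point on the compact annuli $\rho/6\le r\le\rho/4$. If $g$ is close enough to $f_1$, neither has $f_2$. The critical set of $f_2$ then consists of the caps $V_j=U(\zeta_j,\rho/8)$ and finitely many further points.

These perturbations can be made arbitrarily small in $C^2$. Composing with an affine map of $\mathbb R$ close to the identity, we obtain an admissible function $f$ with the same critical set, with values in $[0,L']$, and with $|f-t_j|\le h/2$ on $V_j$.

For each component $Z$ of the critical set, choose a smooth function $\chi_Z$ equal to $1$ near $Z$ and to $0$ near the other components. On the supports of the gradients $\nabla\chi_Z$, the norm of $\nabla f$ is bounded away from zero. Hence there is $\eta\in\,]0,h/2]$ such that
$$f+\sum_Za_Z\chi_Z$$
is admissible and has the same critical set as $f$, whenever all $|a_Z|\le\eta$.

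• *Step 4: fitting the set $E$.* Let $E$ be as in the statement. Choose the numbers $a_Z$ so as to move every critical value into $E$. The new constant value on $V_j$ belongs to
$$E_j=E\cap[t_j-h,t_j+h].$$
Since $\operatorname{diam}E_j\le2h=\delta_n(\rho/8)^2$, Lemma 5.2 lets us graft $E_j$ on $V_j$ for every $j$. The sets $E_j$ cover $E$. We end up with an admissible function whose set of critical values is exactly $E$, and (6) concludes the proof. □

**Theorem 6.3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that every nonempty compact $E\subset\mathbb R$ satisfies*
$$\nu(E)\le(\kappa+\varepsilon)\operatorname{meas}(E)+C_\varepsilon\big(1+G(E)\big).$$

*Proof.* By Proposition 6.1, we can fix $L'<L$ with $(N(L)+2)/L'\le\kappa+\varepsilon$. Take $\eta$ from Lemma 6.2. Consider the blocks $I=[iL',(i+1)L']$, $i\in\mathbb Z$, that meet $E$. Call $I$ *regular* if $I\subset[\min E,\max E]$ and every gap of $E$ that meets $I$ has length at most $\eta$.

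In a regular block, every point is within $\eta$ of $E\cap I$. So $\nu(E\cap I)\le N(L)+2$. The regular blocks are covered by $E$ and the gaps of length at most $\eta$. Their number is therefore at most
$$\frac1{L'}\Big(\operatorname{meas}(E)+\frac{\eta}{\tanh\eta}\,G(E)\Big).$$

Any other block contains $\min E$, $\max E$, or an endpoint of a gap longer than $\eta$. There are at most $4+4G(E)/\tanh\eta$ such blocks. Each of them satisfies $\nu(E\cap I)\le4+CL'$ by Theorem 5.3. Summing over all blocks with the help of Lemma 2.6 gives the result. □

In view of (2) and Proposition 6.1(a), the proof of Theorem 1.3 is complete. We can now say how much of $]0,\pi[$ an angular spectrum is able to fill.

**Corollary 6.4.** *As $d\to\infty$,*
$$\sup_{K\in\Xi(\mathbb R^d)}\int_{\Sigma^\circ(K)}\frac{d\theta}{\sin\theta}\ \sim\ \frac d\kappa,\qquad\inf_{K\in\Xi(\mathbb R^d)}\big[\pi-\operatorname{meas}\Sigma^\circ(K)\big]=e^{-(1+o(1))\,d/(2\kappa)} .$$
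*Moreover, for every nonempty compact $E\subset\mathbb R$,*
$$\lim_{\lambda\to\infty}\lambda^{-1}D\big(\tau^{-1}(\lambda E)\big)=\kappa\operatorname{meas}(E).$$

*Proof.* Theorem 1.3(b) gives $\operatorname{meas}(E_K)\le d/\kappa$. It also shows that intervals centered at $0$ attain this bound asymptotically. For $t=\tau(\theta)$ one has $d\theta=dt/\cosh t$. So, among sets $E$ of measure $L$, the interval $[-L/2,L/2]$ minimizes $\pi-\operatorname{meas}\tau^{-1}(E)$, and the minimum is $4\arctan e^{-L/2}$. This proves the first two claims. The last one follows from Theorem 1.3(b), because $G(\lambda E)/\lambda\to0$ by dominated convergence. □

## 7. By way of application

Let $Q\subset\mathbb R^n$ be a convex body with nonempty interior, not necessarily symmetric, and let $\mathcal L(Q)$ be the set of lengths of its double normals. A chord $[x,y]$ is a double normal exactly when $x-y$ is a normal point of $Q-Q$. Hence
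$$\log\mathcal L(Q)=\Lambda(Q-Q).$$
This reduction to the symmetric case goes back to Kuiper [8]. Every symmetric body $B$ equals $Q-Q$ for $Q=B/2$. So Theorems 3.4, 5.3 and 6.3, together with Proposition 6.1, translate as follows.

**Theorem 7.1.** *Every nonempty compact set $\mathcal L\subset\,]0,\infty[$ equals $\mathcal L(Q)$ for some convex body $Q$. With $E=\log\mathcal L$, the least possible dimension $n$ satisfies*
$$1+s(E)\le n\le4+C\,s(E)$$
*and, for every $\varepsilon>0$,*
$$\kappa\int_{\mathcal L}\frac{d\ell}\ell\ \le\ n\ \le\ (\kappa+\varepsilon)\int_{\mathcal L}\frac{d\ell}\ell+C_\varepsilon\big(1+G(E)\big).$$

Kuiper's example shows that the double normals of a body can take all the lengths in some interval $[1,R]$. By Theorem 7.1, the supremum of such $R$ in dimension $n$ is $e^{(1+o(1))n/\kappa}$, and it never exceeds $e^{n-1}$. Determining $\kappa$ remains open.
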